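# The order of the Hellinger risk of the maximum likelihood estimator at every *k*-monotone density

Claude

*Autonomous unpublished manuscript*

**Abstract** For every integer $k\ge2$, every sample size and every $k$-monotone density on $(0,\infty)$, the squared Hellinger risk of the maximum likelihood estimator is determined up to constants that depend only on $k$. It is given by an explicit integral, and the density need not be bounded or compactly supported. The upper bound has exponential tails and extends to misspecified models. Under a logarithmic moment condition, the squared rate $n^{-2k/(2k+1)}$ of Gao and Wellner is shown to be exact if and only if the mixing distribution is not singular. Exact faster rates are obtained for finite mixtures and for Ahlfors regular mixing distributions with compact support in $(0,\infty)$.

**Keywords:** $k$-monotone density, maximum likelihood estimator, Hellinger distance, adaptation

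**MSC(2020):** 62G07, 62G20

## 1 Introduction

Fix an integer $k\ge2$. Let $\mathcal D_k$ be the class of $k$-monotone densities on $(0,\infty)$, that is, the densities $p$ for which $p,-p',\dots,(-1)^{k-2}p^{(k-2)}$ are all non-negative, non-increasing and convex. For $p\in\mathcal D_k$ the distributional derivative $\mu_p=(-1)^kp^{(k)}$ is a non-negative measure, and by Williamson [1],

$$p(x)=\frac1{(k-1)!}\int (y-x)_+^{k-1}\,d\mu_p(y)=\int\frac{k(y-x)_+^{k-1}}{y^k}\,dG_p(y).\tag{1}$$

The probability measure $dG_p=y^k\,d\mu_p/k!$ is the mixing distribution. The maximum likelihood estimator (MLE) $\hat p_n$ over $\mathcal D_k$, based on i.i.d. observations $X_1,\dots,X_n$, exists and is unique [2, 3]. We study its loss in the squared Hellinger distance $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $k$.

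Extending the result of van de Geer [4] for monotone densities, Gao and Wellner [5, Theorem 8] proved that

$$h(\hat p_n,f)=O_p(n^{-k/(2k+1)})\tag{2}$$

when the true density $f$ is bounded and compactly supported. Their proof rests on the entropy of the whole class. It therefore cannot tell at which densities (2) is the actual rate, or what the rate is at the others.

Faster rates at special densities are known in several neighbouring problems. For $k$-monotone densities on $(0,1)$ with a uniform component, Wang and Ghosal [6] obtained the posterior contraction rate $\sqrt{m\log n/n}$ at mixtures with $m$ atoms. Adaptive upper bounds are available for $\rho$-estimators under monotonicity or convexity [7], for the log-concave MLE [8], and for Gaussian and Poisson mixtures [9, 10]. Closest in spirit to our aim are two results that describe the error at each individual target. Birgé [11] compared the $L^1$ risk of the Grenander estimator with that of the best histogram for the given density. Chatterjee [12] characterized the error of Gaussian least squares under a convex constraint implicitly, through localized Gaussian widths.

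In this paper we find the order of the risk of $\hat p_n$ at each $f\in\mathcal D_k$ explicitly. Write $\mu=\mu_f$, $\{f>0\}=(0,b)$ with $b\le\infty$, and $\ell=\lfloor (k-1)/2\rfloor$. For $0<x<b$ and $0<r\le x/2$ define

$$\beta(x,r)=r^{k-1-2\ell}\min_{t_1,\dots,t_\ell\in\mathbb R}\int_{(x-r,x+r)}\prod_{i=1}^{\ell}(y-t_i)^2\,d\mu(y),$$

where an empty product is $1$. Then set

$$r_n(x)=\sup\{0<r\le x/2:\ nr\beta(x,r)^2\le f(x)\},\qquad R_n(f)=\int_0^b\min\Big\{f(x),\frac1{n\,r_n(x)}\Big\}\,dx .$$

Thus $r_n$ is a local bandwidth, with $\beta$ in the role of the bias. For $k\ge3$, however, $\beta$ is not the error of local polynomial approximation: it disregards $\ell$ atoms of $\mu$ in the window, however heavy they are.

**Theorem 1.** *Let $k\ge2$, $n\ge1$ and $f\in\mathcal D_k$.*

(i) *If the observations have density $f$, then*

$$cR_n(f)\le \mathbb E\,h^2(\hat p_n,f)\le CR_n(f),\qquad \mathbb P\big(h^2(\hat p_n,f)\ge cR_n(f)\big)\ge c .$$

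(ii) *If the observations have an arbitrary density $p_0$ on $(0,\infty)$, then for all $t>0$,*

$$\mathbb P\Big(h^2(\hat p_n,p_0)>C\big[h^2(p_0,f)+R_n(f)+t/n\big]\Big)\le e^{-t}.$$

In particular, under $f$ we have $h^2(\hat p_n,f)=O_p(a_n)$ if and only if $R_n(f)=O(a_n)$. Sections 2 and 3 contain the proof. In Section 4 we evaluate $R_n(f)$ and obtain the following consequences.

- The rate (2) holds whenever $\mathbb E|\log X_1|^s<\infty$ for some $s>2k$. It is then exact if and only if $G_f$ has an absolutely continuous part.
- At a fixed mixture with $m$ atoms and for large $n$, the risk is of order $m\log n/n$ if $k=2$, and of order $\log n/n$ if $k\ge3$.
- If $G_f$ is Ahlfors regular of dimension $d\in(0,1)$ with compact support in $(0,\infty)$, the risk is of order $n^{-(2k-1+d)/(2k-1+2d)}$.

We record some elementary properties of $\beta$. The minimum is attained with all $t_i\in[x-r,x+r]$, and $\beta$ does not decrease when the window is enlarged. Taking $t_i=x$ and using (1) gives, for $2r<x$,

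$$\beta(x,r)\le r^{k-1}\mu\big((x-r,x+r)\big)\le (k-1)!\,f(x-2r).\tag{3}$$

The next lemma explains why $\beta$ is the right quantity, and it takes the place of entropy estimates. We write $\|g\|_{BV(I)}=\sup_I|g|+\operatorname{Var}_Ig$, where $\operatorname{Var}$ is total variation. This norm is submultiplicative.

**Lemma 2.** *Let $p,f\in\mathcal D_k$, $0<x<b$ and $0<2r<x$.*

(i) *With $I=[x-r/2,x+r/2]$,*

$$\|p-f\|_{BV(I)}\le \frac Cr\int_{x-r}^{x+r}|p-f|+C\beta(x,r).$$

(ii) *If $\mu_p$ has at most $\ell$ support points in $(x-2r,x+2r)$, then*

$$\beta(x,r)\le\frac Cr\int_{x-2r}^{x+2r}|p-f| .$$

*Proof.* Both statements are invariant under $y\mapsto(y-x)/r$, so we take $x=0$ and $r=1$. Put $g=p-f$, $\nu=\mu_p-\mu$ and $q(y)=\prod_{i\le \ell}(y-t_i)^2$. For smooth $\zeta$ with compact support in $(-2,2)$,

$$\int\zeta\,d\nu=\int\zeta^{(k)}g.\tag{4}$$

(i) Let $t_i\in[-1,1]$ attain the minimum defining $\beta=\beta(0,1)$, and write $\|g\|_1=\int_{-1}^1|g|$. Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $I$. Since $|\nu|\le\nu+2\mu$, (4) gives

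$$\int\chi q\,d|\nu|\le C\|g\|_1+2\beta.\tag{5}$$

Let $\varphi\in C_c^\infty(-1/2,1/2)$ with $|\varphi|\le1$, and let $Z$ be its $(k-1)$-fold primitive starting from $-1$. The derivatives of $Z$ of orders $0,\dots,k-1$ are bounded by $C$ on $[-1,1]$.

As in the error formula for Gaussian quadrature, let $H$ be the Hermite interpolant of $Z$, of degree less than $2\ell$, at $t_1,t_1,\dots,t_\ell,t_\ell$. (If $\ell=0$, let $H=0$.) Since $2\ell\le k-1$, all divided differences of $Z$ of order at most $2\ell$ on $[-1,1]$ are bounded by $C$. By Newton's formula, the coefficients of $H$ are bounded by $C$, and $|Z-H|\le Cq$ on $[-1,1]$.

For $\zeta=\chi(Z-H)$, Leibniz's rule gives $|\zeta^{(k)}-\varphi'|\le C$. Hence, by (4) and (5),

$$\Big|\int g\varphi'\Big|\le\Big|\int\zeta\,d\nu\Big|+C\|g\|_1\le C(\|g\|_1+\beta).$$

The supremum of the left side over $\varphi$ is $\operatorname{Var}_Ig$, because $g$ is continuous. Finally, $\sup_I|g|\le\|g\|_1+\operatorname{Var}_Ig$.

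(ii) Choose $t_i\in[-2,2]$ so that they include the support points of $\mu_p$ in $(-2,2)$. Fix $\chi\in C_c^\infty(-2,2)$ with $\chi\ge1_{(-1,1)}$. Then $\beta\le\int\chi q\,d\mu=-\int\chi q\,d\nu$, and (4) finishes the proof. ∎

## 2 Upper bound under Hellinger distance

### 2.1 A partition adapted to the density

Let $f'$ be the right derivative of $f$. It is negative on $(0,b)$, since $f$ is convex and tends to zero. Put $\rho=f/|f'|$ on $(0,b)$, $\rho(0)=0$, and

$$\sigma(x)=\inf_{0\le y<b}\{\rho(y)+|x-y|\}.$$

For $0\le a<1$ let $\Phi(v)=\Phi_a(v)=\min(v,v^a)$ and $\Psi(v)=\int_0^v\Phi(s)\,ds/s$. Integrals involving $\rho$, $\sigma$ or $r_n$ are over $(0,b)$.

**Lemma 3.** *The function $\sigma$ is 1-Lipschitz, and for $0<x<b$ we have $0<\sigma(x)\le\min(x,b-x)$ and*

$$f\big(x-\sigma(x)/4\big)\le2f\big(x+\sigma(x)/4\big).\tag{6}$$

*Moreover,*

$$\int\frac{\Phi(nxf)}{\rho}\,dx=\int\frac{\Phi(nxf)}{x}\,dx\ge\Psi(n),\tag{7}$$

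$$\int\frac{\Phi(n\sigma f)}{\sigma}\,dx\le3\int\frac{\Phi(nxf)}{x}\,dx.\tag{8}$$

*Proof.* The Lipschitz property and the bound $\sigma\le\min(x,\rho)$ are immediate. Also $\sigma>0$, because $\rho$ is bounded away from zero on compact subsets of $(0,b)$. The tangent to $f$ at $y$ vanishes at $y+\rho(y)$. By convexity this point is non-decreasing in $y$ and at most $b$. Thus $\sigma\le b-x$.

If $|y-x|\le\sigma(x)/4$, then $\rho(y)\ge\sigma(y)\ge3\sigma(x)/4$. So $\log f$ changes by at most $2/3<\log2$ over this range, which proves (6).

Since $y+\rho(y)$ is non-decreasing,

$$\sigma(x)-x=\inf_{0\le y\le x}\{\rho(y)-y\}.$$

This running infimum is locally constant at each continuity point of $\rho$ where $\sigma<\rho$. Hence almost everywhere either $\sigma'=1$ or $\sigma=\rho$, and in both cases

$$1/\sigma\le\sigma'/\sigma+2/\rho.\tag{9}$$

The functions $V=nxf$ and $v=n\sigma f\le V$ are positive and locally Lipschitz, and they tend to zero at both ends of $(0,b)$. Integrating the derivatives of $\Psi(V)$ and $\Psi(v)$ gives

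$$\int\frac{\Phi(V)}x=\int\frac{\Phi(V)}\rho,\qquad\int\frac{\Phi(v)\sigma'}\sigma=\int\frac{\Phi(v)}\rho .$$

Here the integrands on the left are dominated by $nf$. Together with (9) and $\Phi(v)\le\Phi(V)$, these identities give (8) and the equality in (7).

Finally, let $F$ be the distribution function of $f$. Since $xf\le F$ and $\Phi(s)/s$ is non-increasing, $\Phi(nxf)/x\ge f\,\Phi(nF)/F$. The right side integrates to $\Psi(n)$. ∎

Define $L_n=\int\min(nf,1/x)\,dx$. The case $a=0$ of the lemma, together with $r_n(x)\le x$, gives

$$\log(en)\le L_n\le nR_n(f),\qquad\int\min(nf,1/\sigma)\le3L_n.\tag{10}$$

**Lemma 4.** *Let $w=\sigma/4$ or $w=\min(r_n,\sigma/4)$. There is a partition of $(0,b)$ into intervals $I_i=(x_i,x_{i+1}]$, $i\in\mathbb Z$, with the following properties, where $w_i=w(x_i)$ and $I_i^*=(x_i-w_i/2,x_i+w_i/2)$:*

(a) *$w_i/32\le|I_i|\le w_i/8$;*

(b) *on $I_i^*$, both $w/w_i$ and $f/f(x_i)$ lie in $[1/2,2]$;*

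(c) *no point belongs to more than 33 of the $I_i^*$.*

*Proof.* Let $|x'-x|\le w(x)/2$. We first show that $w(x')\ge w(x)/2$. The Lipschitz property gives $\sigma(x')\ge\sigma(x)/2$, which settles the first choice of $w$.

For the second choice, let $w(x)/2<r<w(x)$ and $r'=r-w(x)/2$. Then $r'<r/2$, $r'\le x'/2$, and $(x'-r',x'+r')\subset(x-r,x+r)$. By (6),

$$nr'\beta(x',r')^2\le\tfrac12nr\beta(x,r)^2\le\tfrac12f(x)\le f(x').$$

Letting $r\uparrow w(x)$ gives $r_n(x')\ge w(x)/2$, as required.

If $w(x')>w(x)$, we may exchange the roles of $x$ and $x'$. So we also have $w(x')\le2w(x)$.

Fix $x_0\in(0,b)$. Since $w\le\min(x,b-x)$, the function $\tau(x)=\int_{x_0}^xdy/w(y)$ is an increasing homeomorphism of $(0,b)$ onto $\mathbb R$. Take $x_i=\tau^{-1}(i/16)$. The bounds just proved and (6) give (a) and (b). They also give $|\tau-i/16|\le1$ on $I_i^*$, which implies (c). ∎

### 2.2 The oracle inequality

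We now prove Theorem 1(ii). Let $P_0$ be the law with density $p_0$, let $\mathbb P_n$ be the empirical measure, and write $\hat p=\hat p_n$ and $h_0=h(p_0,f)$. Differentiating the log-likelihood along the segment from $\hat p$ to $p$ shows that

$$\mathbb P_n(p/\hat p)\le1\qquad\text{for all }p\in\mathcal D_k.\tag{11}$$

We use the function $\psi=(\hat p-f)/(\hat p+f)$, with $0/0=0$. This is the standard device for convex models [4]; the robustness of the MLE on such models was noted in [13].

At the observations, $\psi=2/(1+f/\hat p)-1$. So (11) and Jensen's inequality give $\mathbb P_n\psi\ge0$. Put $\delta^2=\int\psi^2(\hat p+f)\ge h^2(\hat p,f)$. Then $\int\psi f=-\delta^2/2$. Writing $p_0-f=(\sqrt{p_0}-\sqrt f)^2+2\sqrt f(\sqrt{p_0}-\sqrt f)$, we get

$$P_0\psi\le-\delta^2/2+h_0^2+2\delta h_0\le-\delta^2/4+5h_0^2.$$

Therefore

$$\tfrac14nh^2(\hat p,f)\le n(\mathbb P_n-P_0)\psi+5nh_0^2.\tag{12}$$

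Apply Lemma 4 with $w=\min(r_n,\sigma/4)$, and put

$$m_i=n\int_{I_i}f\asymp nw_if(x_i),\qquad a_i=\Big(n\int_{I_i^*}(\sqrt{\hat p}-\sqrt f)^2\Big)^{1/2}.$$

By Lemma 4 and (10),

$$\sum_i\min(1,m_i)\le C\int\min(nf,1/w)\le CnR_n(f),\qquad\sum_ia_i^2\le33\,nh^2(\hat p,f).\tag{13}$$

We claim that

$$\|\psi\|_{BV(I_i)}\le C\min\big\{1,(1+a_i)/\sqrt{m_i}\big\}.\tag{14}$$

Let $\phi=f(x_i)$, so that $\phi/2\le f\le\phi$ on $I_i$. On this interval,

$$|\psi'|\le\frac{2\phi|\hat p'|}{(\hat p+\phi/2)^2}+\frac{|f'|}\phi .$$

Since $\hat p$ and $f$ are monotone, integration gives $\operatorname{Var}_{I_i}\psi\le5$. This proves the first bound in (14).

Suppose $\hat p(x_i-w_i/4)>8\phi$. Then $\sqrt{\hat p}-\sqrt f\ge\sqrt{2\phi}$ on $(x_i-w_i/2,x_i-w_i/4)$. So $a_i^2\ge cm_i$, and the second bound follows from the first.

Otherwise $|\hat p-f|\le C\sqrt\phi\,|\sqrt{\hat p}-\sqrt f|$ on $(x_i-w_i/4,x_i+w_i/4)$. Also $\beta(x_i,w_i/4)\le C\phi/\sqrt{m_i}$, because $w_i/4<r_n(x_i)$. Lemma 2(i) with $r=w_i/4$ and the Cauchy–Schwarz inequality give

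$$\|\hat p-f\|_{BV(I_i)}\le C\phi(1+a_i)/\sqrt{m_i}.$$

The function $1/(\hat p+f)$ is monotone and at most $2/\phi$ on $I_i$, so (14) follows.

Now let

$$D_i=\sup_{y\in I_i}n\big|(\mathbb P_n-P_0)((x_i,y])\big|,\qquad T_i=\min(D_i,D_i^2/m_i).$$

Integration by parts and (14) give, for any $\varepsilon>0$,

$$n\big|(\mathbb P_n-P_0)(\psi1_{I_i})\big|\le D_i\|\psi\|_{BV(I_i)}\le\varepsilon a_i^2+C_\varepsilon\big[T_i+\min(1,m_i)\big].$$

Indeed, the middle term is at most $CT_i$ if $D_i\ge m_i$. It is at most $Cm_i$ if $D_i<m_i\le1$, and at most $C(1+a_i)\sqrt{T_i}$ in the remaining case.

On $[b,\infty)$ we have $0\le\psi\le1$, so this set contributes at most $T_\infty=n\mathbb P_n([b,\infty))$ to (12). Summing over $i$ with $\varepsilon=1/264$ and using (13), we obtain

$$nh^2(\hat p,f)\le C\big[nR_n(f)+nh_0^2+T\big],\qquad T=T_\infty+\sum_{i\in\mathbb Z}T_i.\tag{15}$$

To bound $T$, first replace $n\mathbb P_n$ by a Poisson process with intensity $nP_0$. The terms of $T$ are then independent. Let $\lambda_i=nP_0(I_i)$ and $e_i=n\int_{I_i}(\sqrt{p_0}-\sqrt f)^2$, so that $\lambda_i\le2m_i+2e_i$. We show that

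$$\log\mathbb E\,e^{T_i/18}\le C\big[\min(1,m_i)+e_i\big].\tag{16}$$

If $m_i\le\max(1,e_i)$, use $T_i\le N_i+\lambda_i$, where $N_i$ is the Poisson count of $I_i$. The left side of (16) is then at most $3\lambda_i$, which suffices.

If $m_i>\max(1,e_i)$, then $\lambda_i\le4m_i$. Bernstein's maximal inequality for the compensated Poisson process gives

$$\mathbb P(D_i\ge s)\le2\exp\Big(-\frac{s^2}{8m_i+2s/3}\Big).$$

With $s=\max(t,\sqrt{tm_i})$ this yields $\mathbb P(T_i\ge t)\le2e^{-t/9}$. Hence $\mathbb Ee^{T_i/18}\le3$, and (16) holds in this case too.

The variable $T_\infty$ is Poisson with mean at most $nh_0^2$. So in the Poisson model, (13) and (16) give

$$\log\mathbb E\,e^{T/18}\le C\big[nR_n(f)+nh_0^2\big].\tag{17}$$

The original model is obtained by conditioning on the process having exactly $n$ points. This event has probability at least $1/(e\sqrt n)$. By (10), $\log(e\sqrt n)\le nR_n(f)$, so (17) also holds in the original model. Markov's inequality, (15) and the triangle inequality prove Theorem 1(ii). Taking $p_0=f$ and integrating in $t$ gives the upper bound in (i). ∎

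## 3 Lower bound under Hellinger distance

In this section the observations have density $f$ and law $P$. Put $\xi=\sqrt{\hat p}-\sqrt f$, and for a function $S$ on $(0,\infty)$ let

$$\Lambda(S)=\int S-\mathbb P_n(S/\hat p).$$

We recall the characterization of the MLE [2]. By (11), the continuous function $\Gamma(y)=\Lambda((y-\cdot)_+^{k-1})$ is non-negative. Since $\int\Gamma\,d\mu_{\hat p}=(k-1)!\,\Lambda(\hat p)=0$, it vanishes at each support point $z>0$ of $\mu_{\hat p}$.

We also have $\Gamma'(z)=0$. For $k\ge3$ this holds because $\Gamma$ is differentiable. For $k=2$ it holds because $\Gamma'$ has only downward jumps, which cannot occur at a minimum. Thus, with $(z-t)_+^0=1_{\{t\le z\}}$,

$$\Lambda\big((y-\cdot)_+^{k-1}\big)\ge0\ \ (y>0),\qquad\Lambda\big((z-\cdot)_+^{k-1}\big)=\Lambda\big((z-\cdot)_+^{k-2}\big)=0.\tag{18}$$

Testing these relations against splines built on the knots of the estimator is an idea from the pointwise theory [14, 15]. Here we use it to force an error rather than to bound one.

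### 3.1 A local estimate

Call $S$ unimodal if all its upper level sets are intervals.

**Lemma 5.** *For $0<\gamma<1$ there are $c_\gamma>0$ and $n_\gamma$, depending only on $\gamma$, with the following property. Let $n\ge n_\gamma$, let $J=(a,y)$ with $0\le a<y<b$, and put $\phi=f(y)$. Suppose that $m=n|J|\phi$ satisfies $\gamma\le m\le\gamma n/4$. Then there is an event of probability at least $c_\gamma$ on which the following implication holds. If some unimodal $S$ with $0\le S\le1_J$ satisfies*

$$\Lambda(S)\ge0\qquad\text{and}\qquad\frac1{|J|}\int_J\frac{S\phi}f\ge\gamma,\tag{19}$$

*then $|J|^{-1}\int_J|\xi|\ge c_\gamma(n|J|)^{-1/2}$. The function $S$ may depend on the sample.*

*Proof.* Let $K$ be a large constant, to be chosen in terms of $\gamma$. Put $\theta=K\sqrt m/n$, which is at most $1$ for $n\ge K^2$. Let $Q=(1-\theta)P+\theta U$, where $U$ is uniform on $J$. For $0<s<1$ define the interval $J_s=J\cap\{\phi/f>s\}$, and let

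$$W=\int_0^1\sup_{I\subset J_s}n\big|(\mathbb P_n-Q)(I)\big|\,ds,$$

where the supremum is over intervals.

Under $Q^n$ the integrand has mean at most $C\sqrt{nQ(J_s)}$. This follows by conditioning on the number of observations in $J_s$ and applying the Dvoretzky–Kiefer–Wolfowitz inequality. Also $nQ(J_s)\le m/s+K\sqrt m$. Hence, for an absolute constant $C_0$, the event

$$E=\big\{W\le C_0\sqrt m\,(1+K/\sqrt\gamma)^{1/2}\big\}$$

satisfies $Q^n(E)\ge1/2$. Moreover,

$$\int(dQ/dP)^2\,dP\le1+\frac{\theta^2}{|J|\phi}=1+\frac{K^2}n.$$

The Cauchy–Schwarz inequality therefore gives $P^n(E)\ge e^{-K^2}/4$.

Suppose that $S$ satisfies (19). On $J$ put $v=\phi/\max(\hat p,f)$ and $u=Sv$, and let $u=0$ elsewhere. The function $v$ is non-decreasing and $v\le\phi/f\le1$. So each set $\{S>s'\}\cap\{v>s\}$ is an interval contained in $J_s$. Integrating over $s,s'\in(0,1)$ gives

$$n(Q-\mathbb P_n)u\le W.\tag{20}$$

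Let $d=(|J|\sqrt\phi)^{-1}\int_J|\xi|$. On $J$ we have $0\le1-f/\max(\hat p,f)\le2|\xi|/\sqrt\phi$. Consequently

$$\phi\int S-\frac{2dm}n\le Pu\le\frac mn\le\frac\gamma4,\qquad Uu\ge\gamma-2d.$$

On the other hand, $\Lambda(S)\ge0$ gives $\mathbb P_nu\le\phi\int S$. Since $Qu=Pu+\theta(Uu-Pu)$, (20) yields

$$W\ge-2dm+K\sqrt m\,(3\gamma/4-2d).$$

If $d\sqrt m\le\gamma^{3/2}/8$, then $d\le\gamma/8$ and $W\ge\sqrt m\,(K\gamma/2-1)$. For $K$ large enough this is impossible on $E$. So $d\sqrt m>\gamma^{3/2}/8$ on $E$, which is the assertion. ∎

### 3.2 From local errors to the risk

Fix $\gamma=e^{-6}2^{-k-2}(k!)^{-2}$, and assume for now that $n\ge n_\gamma$. Let $\xi^*(x)$ be the supremum of the averages of $|\xi|$ over intervals whose closure contains $x$. The Hardy–Littlewood inequality gives

$$\int_0^b\mathbb E\,\xi^*(x)^2\,dx\le C\,\mathbb Eh^2(\hat p,f).\tag{21}$$

This lets us add up errors found on overlapping intervals.

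*Step 1: intervals starting at the origin.* Let $\omega(dx)=\min(nf,1/x)\,dx$, a measure of mass $L_n$. Its density is non-increasing, so $\omega([t,4t])\le3\min(ntf(t),1)$. By Fubini's theorem and (7),

$$\int_0^b\log\frac{f(x/4)}{f(x)}\,\omega(dx)=\int_0^b\frac{\omega([t,4t])}{\rho(t)}\,dt\le3L_n.$$

Hence $E_1=\{0<x<b:f(x/4)\le e^6f(x)\}$ satisfies $\omega(E_1)\ge L_n/2$. Take $x\in E_1$ and put $m=nxf(x)$.

Suppose $m<\gamma$. With probability at least $1-e^{-m/2}\ge m/4$, some $X_i$ lies in $(x/2,x)$. In that case $\Gamma(2x)\ge0$ forces $\hat p(X_i)\ge2^{-k}/(nx)$. On $(x/4,x/2)$ we then have $\hat p\ge2^{-k}/(nx)$, while $f\le2^{-k-2}/(nx)$. It follows that $\mathbb E\xi^*(x)^2\ge cm/(nx)=cf(x)$.

Suppose $\gamma\le m\le\gamma n/4$. Apply Lemma 5 with $J=(0,x)$ and $S(t)=(1-t/x)_+^{k-1}$. We have $\Lambda(S)\ge0$ by (18), and the average in (19) is at least $e^{-6}(3/4)^k/k\ge\gamma$. Hence $\mathbb E\xi^*(x)^2\ge c/(nx)$.

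The points with $m>\gamma n/4$ satisfy $1/x<4f(x)/\gamma$, so they have $\omega$-measure at most $4/\gamma$. By (21) we conclude that

$$L_n\le Cn\,\mathbb Eh^2(\hat p,f)+C.\tag{22}$$

*Step 2: interior intervals.* Let $E_2=\{0<x<b:r_n(x)<\sigma(x)/24\}$. For $x\in E_2$ put

$$r=2r_n(x),\qquad J=(x-3r,x+3r),\qquad\phi=f(x+3r),\qquad m=6nr\phi.$$

By (6), $\phi\le f\le2\phi$ on $J$. Since $r_n(x)<r<x/2$, the definition of $r_n$ and (3) give

$$\sqrt{\phi/(nr)}<\beta(x,r)\le2(k-1)!\,\phi.\tag{23}$$

In particular, $m\ge\gamma$. Suppose that also $m\le\gamma n/4$. We show that, on the event of Lemma 5,

$$\frac1{|J|}\int_J|\xi|\ge\frac c{\sqrt{nr}}.\tag{24}$$

There are three cases.

(a) Suppose $\hat p(x-2r)>8\phi$. Then $\xi\ge\sqrt{2\phi}$ on $(x-3r,x-2r)$, and (24) follows from $m\ge\gamma$.

(b) Suppose $\hat p(x-2r)\le8\phi$ and $\mu_{\hat p}$ has at most $\ell$ support points in $(x-2r,x+2r)$. On this interval $|\hat p-f|\le C\sqrt\phi\,|\xi|$. So (24) follows from Lemma 2(ii) and (23).

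(c) Suppose $\mu_{\hat p}$ has support points $z_1<\dots<z_{\ell+1}$ in $(x-2r,x+2r)$. Since $2\ell+2\ge k$, we can take the first $k$ terms $s_1\le\dots\le s_k$ of the list $z_1,z_1,\dots,z_{\ell+1},z_{\ell+1}$. With $y=x+3r$, form the B-spline

$$S(t)=(y-s_1)\,[s_1,\dots,s_k,y](\cdot-t)_+^{k-1},$$

where the brackets denote a divided difference. By the classical properties of B-splines [16], $S$ is unimodal, $0\le S\le1_J$, and $\int S=(y-s_1)/k\ge r/k$.

The function $S$ is a positive multiple of $(y-t)_+^{k-1}$ plus a linear combination of the $(z_i-t)_+^{k-1}$ and $(z_i-t)_+^{k-2}$. So $\Lambda(S)\ge0$ by (18). The average in (19) is at least $1/(12k)\ge\gamma$, and Lemma 5 gives (24).

Thus $\mathbb E\xi^*(x)^2\ge c/(nr_n(x))$ whenever $x\in E_2$ and $m\le\gamma n/4$. At the other points of $E_2$ we have $1/r_n\le48f/\gamma$. By (21),

$$\int_{E_2}\frac{dx}{r_n(x)}\le Cn\,\mathbb Eh^2(\hat p,f)+C.\tag{25}$$

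*Step 3: conclusion.* By (10), (22) and (25),

$$nR_n(f)\le24\int\min(nf,1/\sigma)+\int_{E_2}\frac{dx}{r_n}\le Cn\,\mathbb Eh^2(\hat p,f)+C.$$

Since $nR_n(f)\ge\log(en)$, the additive constant can be absorbed once $n\ge n_1$, where $n_1$ depends only on $k$.

For $n<n_1$, let $X_{(n)}$ be the largest observation. The function $y\mapsto(y-x)^{k-1}/y^k$ is strictly decreasing for $y\ge kx$. So the non-negative function $\Gamma(y)/y^k$ is strictly increasing for $y\ge kX_{(n)}$, and $\hat p$ vanishes beyond $kX_{(n)}$.

With probability $(2k)^{-n}$ we have $F(X_{(n)})\le1/(2k)$. By concavity of $F$, this implies $F(kX_{(n)})\le1/2$, and hence $h^2(\hat p,f)\ge1/2$. As $R_n(f)\le1$, the lower bound for the expectation holds for all $n$.

Finally, Theorem 1(ii) and (10) give $\mathbb Eh^4(\hat p,f)\le CR_n(f)^2$. The Paley–Zygmund inequality then gives the lower bound in probability. This completes the proof of Theorem 1. ∎

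## 4 Rates of convergence for the maximum likelihood estimator

In this section the observations have density $f$. Put $\alpha=1/(2k+1)$, let $\dot\mu$ be the density of the absolutely continuous part of $\mu$, and define

$$\mathcal I(f)=\int_0^b\big(xf(x)\big)^{\alpha}\frac{dx}x,\qquad\mathcal J(f)=\int_0^b\Big(\frac{\dot\mu(x)^2}{f(x)}\Big)^{\alpha}dx.$$

Note that $\mathcal J(f)=0$ exactly when $G_f$ is singular with respect to Lebesgue measure.

**Theorem 6.** *Let $k\ge2$ and $f\in\mathcal D_k$.*

(i) *For all $n$,*

$$\mathbb Eh^2(\hat p_n,f)\le\frac Cn\int\Phi_\alpha(nxf)\frac{dx}x\le C\,\mathcal I(f)\,n^{-2k/(2k+1)}.$$

*The integral $\mathcal I(f)$ is finite if $\mathbb E|\log X_1|^s<\infty$ for some $s>2k$. If $f\le B$ and $f$ is supported in $[0,A]$, then*

$$\mathbb Eh^2(\hat p_n,f)\le C\Big(\frac{\log(eAB)}n\Big)^{2k/(2k+1)}.\tag{26}$$

(ii) *We always have*

$$\liminf_{n\to\infty}n^{2k/(2k+1)}\,\mathbb Eh^2(\hat p_n,f)\ge c\,\mathcal J(f).$$

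*If $\mathcal I(f)<\infty$, then $\mathcal J(f)<\infty$ and the corresponding upper limit is at most $C\mathcal J(f)$.*

*Proof.* (i) Apply Lemma 4 with $w=\sigma/4$. This partition does not depend on $n$. For $x\in I_i$ let

$$M(x)=\sup_{0<r\le w_i/8}r^{-1}\mu\big((x-r,x+r)\big).$$

For such $r$ we have $\beta(x,r)\le r^kM(x)$. Therefore

$$1/r_n(x)\le8/w_i+\big(nM(x)^2/f(x)\big)^\alpha.\tag{27}$$

All the windows involved lie in $(x_i-w_i/4,x_i+w_i/4)$. By (3), this interval has $\mu$-measure at most $Cf(x_i)w_i^{1-k}$. Since $2\alpha<1$, the weak type $(1,1)$ maximal inequality gives

$$\int_{I_i}M^{2\alpha}\le Cw_i\big(f(x_i)w_i^{-k}\big)^{2\alpha}.$$

Put $m_i=nP(I_i)$. Using $1-2k\alpha=\alpha$, we obtain

$$\int_{I_i}\min(nf,1/r_n)\le C\min(m_i,1+m_i^\alpha)\le C\Phi_\alpha(m_i).\tag{28}$$

By Lemma 4 and (8),

$$\sum_i\Phi_\alpha(m_i)\le C\int\frac{\Phi_\alpha(n\sigma f)}\sigma\le C\int\frac{\Phi_\alpha(nxf)}x\le Cn^\alpha\mathcal I(f).\tag{29}$$

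The first assertion now follows from Theorem 1. By Hölder's inequality,

$$\mathcal I(f)\le\big[\mathbb E(1+|\log X_1|)^s\big]^\alpha\Big[\int_{\mathbb R}(1+|u|)^{-s/(2k)}du\Big]^{1-\alpha},$$

which gives the second. For (26), note that $AB\ge1$. The range $(0,1/B)$ contributes at most $1/\alpha$ to $\mathcal I(f)$. By Hölder's inequality, $(1/B,A)$ contributes at most $(\log AB)^{1-\alpha}$.

(ii) By Lebesgue's differentiation theorem, for almost every $x$ the measures $r^{-1}\mu(x+r\,\cdot)$ converge in total variation on $(-1,1)$, as $r\to0$, to $\dot\mu(x)$ times Lebesgue measure. At such $x$,

$$\frac{\beta(x,r)}{r^k}\to\kappa\dot\mu(x),\qquad\kappa=\min_{t_1,\dots,t_\ell}\int_{-1}^1\prod_i(y-t_i)^2\,dy>0.$$

Hence $n^{-\alpha}\min(nf,1/r_n)\to(\kappa^2\dot\mu^2/f)^\alpha$ almost everywhere on $(0,b)$. Fatou's lemma and Theorem 1 give the lower limit.

On each $I_i$ this convergence is dominated, by (27). By (28), the integral over $I_i$ is at most $CP(I_i)^\alpha$ for all $n$. Dividing (29) by $n^\alpha$ and letting $n\to\infty$ shows that $\sum_iP(I_i)^\alpha\le C\mathcal I(f)$. So if $\mathcal I(f)<\infty$, then $n^{1-\alpha}R_n(f)\to\kappa^{2\alpha}\mathcal J(f)<\infty$, and Theorem 1 applies again. ∎

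**Remark 7.** The moment threshold $2k$ cannot be lowered. Let $0<s<2k$, and let $f\in\mathcal D_k$ be bounded and of order $x^{-1}(\log x)^{-1-s}$ at infinity. Then $L_n$ and $\int\Phi_\alpha(nxf)\,dx/x$ are both of order $n^{1/(1+s)}$. So the risk is of order $n^{-s/(1+s)}$, with constants depending on $f$.

The power of the logarithm in (26) is also exact. For $AB\ge ek$, put $L=\log(AB/k)$ and let $dG_f=dy/(Ly)$ on $[k/B,A]$. Then $f(x)\le\min\{B,1/(Lx)\}$, and $\dot\mu(x)=k!/(Lx^{k+1})$ on $[k/B,A]$. Hence $\mathcal J(f)\ge L^{2k/(2k+1)}$.

**Remark 8.** The entropy bound printed in [5, Theorem 3] has the factor $|\log AB|^{1/(2k)}$, which would suggest a smaller power in (26). That factor cannot hold uniformly in $AB$.

To see this, let $g_i$ be the kernel density in (1) with $y=y_i=(100k)^{-i}$. It gives mass at least $0.99$ to $(y_{i+1},y_i]$. By the Varshamov–Gilbert bound, the densities $N^{-1}\sum_{j=1}^Ng_{2j-\epsilon_j}$, $\epsilon\in\{0,1\}^N$, include $e^{cN}$ with mutual Hellinger distances at least $c$. They are supported in $[0,1]$ and bounded by $B=k(100k)^{2N}$. So the entropy at a small fixed radius is at least $c\log B$. This does not affect (2), where $A$ and $B$ are fixed.

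**Remark 9.** One may also read [5] as requiring $k$-monotonicity only on $(0,A)$, with no smoothness at $A$. Theorem 1(ii) and Theorem 6(i) hold for this class too, for observations in $(0,A)$, with $\mu$ taken on $(0,A)$ and $\hat p_n$ any measurable maximizer over the class. Indeed, the class is convex, Lemma 2 is local, and (3) follows from Taylor's formula. Only Lemma 3 needs a change, and only when $f(A-)>0$.

In that case $\rho$ may be infinite, and the two identities in the proof of Lemma 3 acquire boundary terms:

$$\int\frac{\Phi(V)}x=\int\frac{\Phi(V)}\rho+\Psi(V(A-)),\qquad\int\frac{\Phi(v)\sigma'}\sigma=\int\frac{\Phi(v)}\rho+\Psi(v(A-)).$$

Since $v\le V$, (8) still follows, and the lower bound $\int\Phi(nxf)\,dx/x\ge\Psi(n)$ is unchanged. Now replace $\sigma$ by $\min(\sigma,A-x)$, so that (6) holds inside $(0,A)$. This changes $\sigma$ only on $(A/2,A)$, where $f\le2/A$, and it adds at most $\Psi(n)$ to the left side of (8). So (8) holds with 4 in place of 3, and the proofs of the upper bounds apply as written.

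When $G_f$ is singular and $\mathcal I(f)<\infty$, Theorem 6 says that the risk is $o(n^{-2k/(2k+1)})$. We finish with two families for which the order can be computed.

**Theorem 10.** *Let $k\ge2$ and $f\in\mathcal D_k$.*

(i) *Suppose that $G_f$ consists of exactly $m$ atoms. Then $\mathbb Eh^2(\hat p_n,f)\le C(m/n)\log(1+n/m)$ for all $n$. For $n\ge n_0(f)$, with constants depending only on $k$,*

$$\mathbb Eh^2(\hat p_n,f)\asymp\begin{cases}m\log n/n,&k=2,\\ \log n/n,&k\ge3.\end{cases}$$

(ii) *Suppose that $G_f$ has compact support $E\subset(0,\infty)$, and that for some $0<d<1$ and $c_1,c_2>0$,*

$$c_1r^d\le G_f\big((y-r,y+r)\big)\le c_2r^d\qquad(y\in E,\ 0<r\le1).$$

*Then, with constants depending on $k$ and $f$,*

$$\mathbb Eh^2(\hat p_n,f)\asymp n^{-(2k-1+d)/(2k-1+2d)}.$$

*Proof.* By Theorem 1 it suffices to estimate $nR_n(f)$. In both parts $f$ is bounded and $b<\infty$, so $L_n=\log n+O(1)$.

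(i) Let the atoms be $y_1<\dots<y_m$, and put $y_0=0$ and $\pi_i=P((y_{i-1},y_i))$. On $(y_{i-1},y_i)$, the bandwidth $r_n(x)$ is at least half the distance from $x$ to the nearer endpoint. There $f$ is a non-negative polynomial of degree less than $k$, so $f\le C\pi_i/(y_i-y_{i-1})$. This interval thus contributes at most $C\log(1+n\pi_i)$ to $nR_n(f)$. Concavity of the logarithm gives the bound for all $n$.

Let $k\ge3$ and $\Delta=\min_i(y_i-y_{i-1})$. Since $\ell\ge1$, $\beta$ vanishes on windows containing at most one atom. Hence $r_n(x)\ge\min(x,\Delta)/2$, and

$$L_n\le nR_n(f)\le2L_n+2b/\Delta.$$

Let $k=2$, and take $x=y_i-t$ with $Kn^{-1/3}\le t\le\Delta/4$, where $K$ is large depending on $f$. For $t<r\le x/2$ we have $nr\beta(x,r)^2\ge nt^3\mu(\{y_i\})^2>f(0+)$. Thus $r_n(x)\le t$. Also $nf(x)\ge nt\mu(\{y_i\})\ge1/t$ for large $n$. Integrating over $t$, each atom contributes at least $\frac13\log n-O(1)$ to $nR_n(f)$.

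(ii) Here constants may depend on $f$. The measure $\mu$ satisfies the same regularity condition as $G_f$. Put $\eta=1/(2k-1+2d)$. We must show that $nR_n(f)\asymp n^{d\eta}$.

Let $r$ be small and $\operatorname{dist}(x,E)\le r/2$. Then $\mu((x-r,x+r))\ge cr^d$, while the $\varepsilon r$-neighbourhood of any $\ell$ points has mass at most $C(\varepsilon r)^d$. Fixing $\varepsilon$ small gives $\beta(x,r)\ge cr^{k-1+d}$. With $r=Kn^{-\eta}$ and $K$ large, it follows that $r_n(x)\le r$.

Fix $b'<b$ with $G_f((0,b'))>0$. By regularity, the points $x<b'$ within $r/2$ of $E$ form a set of measure at least $cr^{1-d}$. On this set $nf\ge nf(b')\ge1/r$ for large $n$. Hence $nR_n(f)\ge cr^{-d}\ge cn^{d\eta}$.

For the upper bound, we have $\beta(x,r)\le Cr^{k-1+d}$, and (1) gives $f(x)\ge c(b-x)^{k-1+d}$. Consider the block $t/2<b-x\le t$, where $t=2^{-j}b$ and $j\ge0$. On it,

$$r_n(x)\ge\min\big\{x/2,\ \max(\operatorname{dist}(x,E),u_t)\big\},\qquad u_t=c\,(t^{k-1+d}/n)^\eta.$$

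Over all blocks, the term $x/2$ contributes at most $2L_n$ to $nR_n(f)$. By regularity, for every $u>0$ the points of the block within distance $u$ of $E$ have measure at most $Ct^du^{1-d}$. Summing over $u=2^iu_t$, $i\ge0$, the other term contributes at most

$$C(t/u_t)^d\le Cn^{d\eta}\,t^{d(k+d)\eta}$$

on this block. These bounds sum over $j$ to at most $Cn^{d\eta}$, which completes the proof. ∎
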